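# On the convergence of diagonalization for semi-infinite minimax problems: a sharp condition on the refinement schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Polak's "filter" master algorithm for minimizing $\max_{y\in[0,1]}\phi(x,y)$, with Pshenichnyi–Pironneau–Polak inner iterations, uniform grids of $N_1<N_2<\cdots$ intervals, and tolerances $\varepsilon_k$ such that $N_k^2\varepsilon_k\to\infty$. We show that all bounded runs converge, for all analytic $\phi$ and all starting grids, if and only if $\sum_k1/N_k<\infty$. For every schedule that violates this condition, we construct a polynomial problem in six variables on which the filtered sequence accumulates at every point of a circle, for an open set of starting points and all sufficiently fine starting grids. The original schedule, $N_k=k$, violates the condition. For it, the filtered sequence can be made to follow the flow of any polynomial vector field on a sphere, to any prescribed accuracy over unit time intervals. When $\phi$ is smooth and convex in $x$, bounded runs converge under every schedule.

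*Key words:* Semi-infinite optimization, consistent approximations, diagonalization, Łojasiewicz inequality, algorithm convergence theory.

## 1. Introduction

A diagonalization method applies a nonlinear programming algorithm to a discretized problem until a test is passed, and then continues on a finer discretization. The theory of consistent approximations of Polak [10, 11], extended by Royset [14], shows that the accumulation points of the iterates which pass the test are stationary. It does not say whether these iterates converge. The choice of discretizations has mainly been studied with a view to efficiency, see e.g. [12, 15].

For descent methods applied to a fixed analytic or semialgebraic function, statements about accumulation points can usually be strengthened to convergence of the whole sequence, by means of the Łojasiewicz inequality [1, 2, 5]. Certain summable errors can be tolerated [8], and the familiar examples of nonconvergence are not analytic [1, 6]. One might expect the same strengthening for diagonalization. For smooth data, a uniform grid with $N$ intervals causes an error of order $N^{-2}$ (cf. [16]), and these errors are summable along every strictly increasing schedule.

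In this paper we determine exactly when the strengthening is possible for Master Algorithm Model 5.3 of [10], used with the minimax algorithm named there and with tolerances that are large compared with $N^{-2}$. The condition is that the *square roots* of the errors be summable. Our main result is its necessity, which holds for polynomial data and requires no regularity of the schedule. Thus doubling the grid at each stage ensures that bounded runs converge on analytic problems, while adding one point, as in [10], does not.

The counterexample works like a ratchet. Each change of grid displaces one variable by an amount of order $1/N$, of either sign, and the search direction subproblem converts these displacements into a steady motion along the set of minimizers. Rectification of unbiased forcing is a familiar idea in physics [13]. We know of no earlier example in which it arises from grid refinement, and of no earlier necessary and sufficient condition on the schedule.

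In Section 2 we state the algorithm and collect some estimates. In Section 3 we prove sufficiency, treat the convex case, and show that a restriction on the tolerances is needed. In Section 4 we construct the polynomial problems. In Section 5 we use them to prove necessity and to reproduce prescribed flows.

## 2. Preliminaries

Let $Y\triangleq[0,1]$ and $Y_N\triangleq\{0,1/N,\ldots,1\}$, and let $\phi:\mathbb R^n\times\mathbb R\to\mathbb R$ be three times continuously differentiable. The problem and its approximations consist in minimizing, over $\mathbb R^n$,

$$\psi(x)\triangleq\max_{y\in Y}\phi(x,y),\qquad \psi_N(x)\triangleq\max_{y\in Y_N}\phi(x,y).\tag{2.1}$$

In primal form, the optimality function used in [10, (3.6a)] is

$$\theta_N(x)\triangleq\min_{h\in\mathbb R^n}P(h)-\psi_N(x),\tag{2.2a}$$

$$P(h)\triangleq\max_{y\in Y_N}\{\phi(x,y)+\langle\nabla_x\phi(x,y),h\rangle\}+\tfrac12\|h\|^2.\tag{2.2b}$$

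We define $\theta$ in the same way, with $Y$ in place of $Y_N$, and call $x$ *stationary* if $\theta(x)=0$.

Fix $c_0,\beta\in(0,1)$. The Pshenichnyi–Pironneau–Polak iteration (see [11]) is $A_N(x)\triangleq x+\lambda h$, where $h$ minimizes $P$ and $\lambda$ is the largest of $1,\beta,\beta^2,\ldots$ for which

$$\psi_N(x+\lambda h)-\psi_N(x)\le c_0\lambda\theta_N(x).\tag{2.3}$$

A *schedule* is a strictly increasing sequence $\{N_k\}_{k=1}^\infty$ of positive integers. We write $\Lambda_k\triangleq\sum_{l\le k}1/N_l$.

**Master Algorithm 2.1.**

*Parameters:* A schedule $\{N_k\}$ and tolerances $\varepsilon_k>0$.

*Data:* $k_0\ge1$, $x_0\in\mathbb R^n$.

*Step 0.* Set $i=0$, $k=k_0$.

*Step 1.* Set $N(i)=N_k$ and $x_{i+1}=A_{N_k}(x_i)$.

*Step 2.* If $\theta_{N_k}(x_{i+1})\ge-\varepsilon_k$, record $x_k^*=x_{i+1}$ and increase $k$ by one.

*Step 3.* Increase $i$ by one and return to Step 1.

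We call $\{x_i\}$ a *run* and $\{x_k^*\}$ its *filtered sequence*. The steps that use $N_k$ form *stage $k$*. Model 5.3 of [10] corresponds to $N_k=k$ and $\varepsilon_k=1/k$, and hence satisfies the following assumption.

**Assumption 2.2.** $N_k^2\varepsilon_k\to\infty$ as $k\to\infty$.

**Lemma 2.3.** *For every bounded set $S\subset\mathbb R^n$ there exist $K,c>0$ such that, for all $x\in S$ and all $N$,*

$$0\le\psi(x)-\psi_N(x)\le K/N^2,\qquad|\theta(x)-\theta_N(x)|\le K/N^2,\tag{2.4a}$$

$$\|A_N(x)-x\|^2\le-2\theta_N(x),\qquad\psi_N(A_N(x))-\psi_N(x)\le c\,\theta_N(x).\tag{2.4b}$$

**Proof.** A maximizer of a $C^2$ function $f$ on $Y$ is either an end point, which belongs to $Y_N$, or a zero of $f'$. Hence $\max_Yf-\max_{Y_N}f\le\|f''\|_\infty/(8N^2)$. The minimizers defining $\theta$ and $\theta_N$ have norm at most $\max_{y\in Y}\|\nabla_x\phi(x,y)\|$, so (2.4a) follows.

Strong convexity gives $P(0)\ge P(h)+\frac12\|h\|^2$, which proves the first inequality in (2.4b). If $L\ge1$ bounds $\|\phi_{xx}\|$ on a sufficiently large bounded set, then for $0\le\lambda\le1/L$,

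$$\psi_N(x+\lambda h)-\psi_N(x)\le\lambda\big(\theta_N(x)-\tfrac12\|h\|^2\big)+\tfrac12L\lambda^2\|h\|^2\le\lambda\theta_N(x).$$

Thus the step size is at least $\beta/L$, which proves the second inequality. □

Let $T_i\triangleq-\theta_{N(i)}(x_i)$. By Step 2,

$$T_i>\varepsilon_k\quad\text{for every step $i$ of stage $k$ other than the first.}\tag{2.5}$$

**Lemma 2.4.** *In a bounded run, every stage is finite, $\sum_iT_i<\infty$, the values $\psi(x_i)$ converge, and every accumulation point of $\{x_i\}$ is stationary.*

**Proof.** The bounded quantity $\psi_{N(i)}(x_i)$ decreases by at least $cT_i$ in step $i$. It increases by at most $K/N_k^2$ when the grid is changed after stage $k$. Since these increases are summable, it converges and $\sum_i T_i<\infty$. By (2.5) all stages are finite. The remaining claims follow from (2.4a) and the continuity of $\theta$. □

## 3. Conditions that ensure convergence

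If $\phi$ is real analytic, then $\psi$ is continuous and subanalytic. By [4, Theorem 3.1], for every stationary $\hat x$ there are $\kappa\in[\frac12,1)$ and $C<\infty$ such that

$$|\psi(u)-\psi(\hat x)|^\kappa\le C\|v\|\quad\text{for all $u$ near $\hat x$ and all }v\in\partial\psi(u),\tag{3.1}$$

where $\partial$ denotes the limiting subdifferential. We first transfer (3.1) to $\theta$ by passing to a nearby point with a small subgradient, a device used in [7]. We then truncate the usual desingularizing function at slope $N$.

**Theorem 3.1.** *Suppose that $\phi$ is real analytic and that Assumption 2.2 holds. For every bounded run there is a $C<\infty$ such that the total length of the steps in stages $k_0,\ldots,k$ is at most $C(1+\Lambda_k)$. In particular, if $\sum_k1/N_k<\infty$, then the run converges to a stationary point.*

**Proof.** We may discard finitely many steps. Let $\psi^*\triangleq\lim\psi(x_i)$. By Lemma 2.4 and compactness, (3.1) holds with $\psi^*$ in place of $\psi(\hat x)$, and with a single pair $\kappa,C$, near the set of accumulation points. Below, $C$ denotes various constants.

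Let $L$ bound $\|\phi_{xx}\|$ for $y\in Y$ and $x$ within distance one of the run. Let $u_i$ minimize $\psi(u)+\frac12(L+2)\|u-x_i\|^2$ subject to $\|u-x_i\|\le1$. Then

$$\theta(x_i)\le\psi(u_i)-\psi(x_i)+\tfrac12(L+1)\|u_i-x_i\|^2\le-\tfrac12\|u_i-x_i\|^2.$$

Hence $\|u_i-x_i\|^2\le2|\theta(x_i)|\to0$ and $0\le\psi(x_i)-\psi(u_i)\le(L+2)|\theta(x_i)|$. For large $i$ we also have $(L+2)(x_i-u_i)\in\partial\psi(u_i)$. Writing $N=N(i)$ and $\Delta_i\triangleq\psi_N(x_i)-\psi^*$, we obtain from (3.1) and (2.4a) that

$$|\Delta_i|\le C(T_i+N^{-2})^{1/(2\kappa)}.\tag{3.2}$$

Define

$$\Gamma_N(u)\triangleq\int_0^u\min\{|v|^{-\kappa},N\}\,dv,\qquad E(N)\triangleq\int_0^\infty\max\{v^{-\kappa}-N,0\}\,dv<\infty.$$

The function $\Gamma_N$ is increasing and has Lipschitz constant $N$. For $N'>N$ we have $\Gamma_{N'}-\Gamma_N\le E(N)-E(N')$. Let $\Delta_i'\triangleq\psi_N(x_{i+1})-\psi^*$, so that $\Delta_i'\le\Delta_i-cT_i$.

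Suppose that $T_i\ge N^{-2}$. By (3.2), $|v|\le CT_i^{1/(2\kappa)}$ on $[\Delta_i-cT_i,\Delta_i]$. The integrand of $\Gamma_N$ is therefore at least $T_i^{-1/2}/C$ on this interval, and

$$\|x_{i+1}-x_i\|\le\sqrt{2T_i}\le C[\Gamma_N(\Delta_i)-\Gamma_N(\Delta_i')].\tag{3.3a}$$

If $T_i<N^{-2}$, then the step has length at most $\sqrt2/N$, and the bracket in (3.3a) is still nonnegative. By (2.5) and Assumption 2.2, this case occurs at most once in each late stage.

Within a stage, $\Delta_{i+1}=\Delta_i'$. When the grid changes from $N$ to $N'$, we have $\Delta_{i+1}\le\Delta_i'+K/N^2$, and hence

$$\Gamma_{N'}(\Delta_{i+1})-\Gamma_N(\Delta_i')\le E(N)-E(N')+K/N.\tag{3.3b}$$

Since $|\Gamma_N(u)|\le|u|^{1-\kappa}/(1-\kappa)$ for all $N$, summation over the steps completes the proof. □

The same proof, without the error terms, shows that bounded runs of the conceptual algorithm, which uses $Y$ itself, converge. The nonconvergence in Section 5 is therefore caused by the discretization. It also requires nonconvexity, as a standard quasi-Fejér argument shows.

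**Proposition 3.2.** *Suppose that Assumption 2.2 holds and that $\phi(\cdot,y)$ is convex for all $y\in Y$. Then every bounded run converges, whatever the schedule.*

**Proof.** An accumulation point $\hat x$ is stationary, and hence minimizes $\psi$. Let $h$ be the search direction at $x_i$, and let $N=N(i)$. Then

$$P(h)+\tfrac12\|x_i+h-\hat x\|^2\le P(\hat x-x_i)\le\psi_N(\hat x)+\tfrac12\|x_i-\hat x\|^2.$$

Since $P(h)=\psi_N(x_i)-T_i$ and $x_{i+1}$ lies between $x_i$ and $x_i+h$,

$$\|x_{i+1}-\hat x\|^2\le\|x_i-\hat x\|^2+2T_i+2K/N(i)^2.$$

The last two terms are summable, by Lemma 2.4, (2.5) and Assumption 2.2. Thus $\|x_i-\hat x\|$ has a limit, which must be zero. □

Assumption 2.2 cannot simply be omitted from either result. Solving the approximating problems too accurately can destroy convergence under any schedule.

**Proposition 3.3.** *For every schedule there is a polynomial $\phi$, affine in $x\in\mathbb R$, such that if $N_k^4\varepsilon_k\to0$, then every run is bounded and no filtered sequence converges.*

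**Proof.** By Weyl's metric theorem [9, Chapter 1, Theorem 4.1], $\{N_kt\}$ is uniformly distributed modulo one for almost every $t$. By Weyl's criterion, we can therefore choose $0<\alpha<\alpha'<1$ such that the pairs $(N_k\alpha,N_k\alpha')$ are dense modulo one. Let

$$\phi(x,y)\triangleq-(y-\alpha)^2(y-\alpha')^2\big[(1+x)(y-\alpha')^2+(1-x)(y-\alpha)^2\big].$$

The slopes of $\phi(\cdot,0)$ and $\phi(\cdot,1)$ have opposite signs, and $\psi_N(0)\le0$. Hence the minimizers of all the $\psi_N$ lie in one bounded interval. The map $A_N$ is the proximal map of the convex function $\psi_N$, so $A_N(x)$ lies between $x$ and a minimizer. Thus all runs are bounded.

Given $a,b\in(0,\frac12)$, take a subsequence of the schedule along which the distances of $N\alpha$ and $N\alpha'$ to $\mathbb Z$ tend to $a$ and $b$. Along it,

$$N^2\psi_N(x)\to-(\alpha'-\alpha)^4\min\{(1+x)a^2,(1-x)b^2\},\qquad|x|<1.$$

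The limit has nonzero slopes on both sides of its minimizer $\bar x=(b^2-a^2)/(a^2+b^2)$. By convexity, outside any given neighborhood of $\bar x$ the slopes of $\psi_N$ eventually have magnitude at least $c/N^2$, and $-\theta_N\ge c'/N^4$, for some $c,c'>0$. Hence $x_k^*\to\bar x$ along the subsequence. Different ratios $a/b$ give different limits. □

## 4. A polynomial problem driven by its discretization

Let $d\ge2$, and let $V:\mathbb R^d\to\mathbb R^d$ be a polynomial vector field with $\langle s,V(s)\rangle\equiv0$. Every polynomial field $\tilde V$ tangent to the unit sphere agrees there with such a field, namely $\|s\|^2\tilde V-\langle s,\tilde V\rangle s$.

Our variable is $x=(s,r,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^{d+1}$, where $z=(z^0,\bar z)$ and $\bar z=(z^1,\ldots,z^d)$. Let

$$\nu\triangleq\tfrac12(\|s\|^2-1),\qquad\mathcal M\triangleq\{(s,0,0)\mid\|s\|=1\}.$$

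The construction has two parameters, $\alpha\in I\triangleq[\frac1{100},\frac12]$ and a small $\gamma>0$. Set

$$\mu\triangleq\gamma^{-4},\qquad\eta\triangleq\gamma^8,\qquad R\triangleq\gamma^{-16},\qquad p\triangleq d+1.$$

For $j\in J\triangleq\{0,1,\ldots,d,+,-\}$, we define $y_j,\eta_j,g_j,\phi_j$ by the following table, in which $t_j\triangleq(y-y_j)/\eta_j$.

| $j$ | $y_j$ | $\eta_j$ | $g_j(x)$ | $\phi_j(x,y)$ |
|---|---|---|---|---|
| $0$ | $\alpha$ | $1/(\mu R)$ | $r$ | $-2z^0+2t_0r-t_0^2$ |
| $1,\ldots,d$ | $\frac12+\frac j{2p}$ | $\eta$ | $s^j-rV^j(s)$ | $-z^j-p(t_j-g_j(x))^2$ |
| $+$ | $0$ | $\eta$ | $r$ | $z^1+\cdots+z^d+p\mu(2t_+r-t_+^2)$ |
| $-$ | $1$ | $\eta$ | $r$ | $\mu(2t_-r-t_-^2)$ |

Each $\phi_j(x,\cdot)$ is a concave parabola with vertex $b_j(x)\triangleq y_j+\eta_jg_j(x)$. We combine these parabolas into the polynomial

$$\phi(x,y)\triangleq\tfrac14\nu^2+z^0+\sum_{j\in J}L_j(x,y)^4\phi_j(x,y)+H(r^2+\nu^2+\|z\|^2)^D,\tag{4.1a}$$

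$$L_j(x,y)\triangleq\prod_{l\in J,\ l\ne j}\frac{y-b_l(x)}{y_j-y_l}.\tag{4.1b}$$

The constant $H\ge0$ and the integer $D\ge2$ are chosen in Lemma 4.1.

The parabola $\phi_0$ pushes $r$ according to the position of $\alpha$ in the grid. The parabolas $\phi_1,\ldots,\phi_d$ couple the step in $s$ to the step in $r$, and $\phi_\pm$ switch this coupling on or off according to the sign of the new value of $r$. The variable $z$ turns maxima into sums.

Throughout, constants in $O(\cdot)$ depend only on $d$ and $V$, and $\gamma$ is smaller than a threshold depending only on $d$ and $V$. In particular, both are uniform in $\alpha\in I$. Constants in $O_*(\cdot)$ may also depend on $\phi$ and on the number $Z$ introduced below. Since the $y_j$ are uniformly separated, near $\mathcal M$ we have

$$G_j(x)\triangleq L_j(x,b_j(x))^4=1+O(\eta),\qquad\nabla_xL_j(x,y)=O(\eta)\quad(y\in Y).\tag{4.2}$$

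**Lemma 4.1.** *For $x\in\mathcal M$ we have $\phi(x,y)\le0$, with equality exactly at the points $y=b_j(x)$. Furthermore, $H$ and $D$ can be chosen so that $\psi$ is nonnegative, has bounded level sets, and vanishes exactly on $\mathcal M$.*

**Proof.** On $\mathcal M$, each $\phi_j$ is a negative multiple of $(y-b_j)^2$, which gives the first claim.

Take $H=0$ and $x$ near $\mathcal M$. Evaluating $\phi$ at $b_0,b_1,\ldots,b_d$ and at $\max\{b_+,0\}$, we find that, for some $c>0$,

$$\psi(x)\ge\tfrac14\nu^2+z^0+\max\{G_0(r^2-2z^0),\ c\|\bar z\|-O_*(r^4)\}.$$

Averaging the two entries with weights $1/(2G_0)$ and $1-1/(2G_0)$ eliminates $z^0$, and shows that $\psi(x)>0$ unless $\nu=r=0$ and $\bar z=0$. In that case $\psi(x)\ge\max\{(1-2G_0)z^0,z^0\}$, which is positive unless $x\in\mathcal M$.

Outside a neighborhood of $\mathcal M$, the quantity $r^2+\nu^2+\|z\|^2$ is at least a positive multiple of $1+\|x\|^2$. For large $D$ and $H$, the last term of (4.1a) therefore dominates the others there. □

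We fix such $H$ and $D$. For real $t$, let $w(t)\in[-\frac12,\frac12)$ be such that $t-w(t)\in\mathbb Z$, and let $[t]_\pm\triangleq\max\{\pm t,0\}$. The next lemma describes one iteration.

**Lemma 4.2.** *There exist $Z,\bar e>0$ with the following property. Let $\omega\triangleq R/N$ and $w\triangleq w(N\alpha)$, and suppose that*

$$\max\{\omega,|r|,|\nu|\}\le e\le\bar e,\qquad\|z\|\le Ze^2.\tag{4.3}$$

*Let $(s',r',z')\triangleq A_N(x)$, and let $\nu'$ be the corresponding value of $\nu$.*

(a) *We have $\theta_N(x)=O_*(e^2)$, $\|z'\|\le\frac12Ze^2$, $s'-s=O(e)$, and*

$$|r'|\le\tfrac12\omega+O(\gamma^2e),\qquad|\nu'|\le\tfrac34|\nu|+O(\gamma^2e).$$

(b) *If $|w|\le\frac12-\gamma$, then $r'=\omega w+O(\gamma^2e)$.*

(c) *If $\gamma\le|w|\le\frac12-\gamma$ and $e\le2\omega$, then*

$$s'-s=\tfrac12\mathbf 1_{\{w>0\}}(r'-r)V(s)+O(|\nu|+\gamma^2e).$$

**Proof.** Write $h=(\sigma,\xi,\zeta)$, $\rho\triangleq r+\xi$ and $V=V(s)$. We will solve a reduced subproblem, compare it with (2.2b), and check that the unit step is accepted. The number $\bar e$ is chosen last.

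(i) *The reduced subproblem.* Define

$$W(\rho)\triangleq\max_{v\in w+\mathbb Z}\{-\mu\omega v\rho-\tfrac12\mu^2\omega^2v^2\},$$

$$\begin{aligned}P^0(\sigma,\xi)\triangleq{}&\tfrac12\|\sigma\|^2+\tfrac12\xi^2+\tfrac12\nu\langle s,\sigma\rangle+W(\rho)\\&+\tfrac12\max\{\mu[\rho]_+^2+\|\sigma-\xi V\|^2,\ \mu[\rho]_-^2\}.\end{aligned}\tag{4.4}$$

The function $P^0$ is strongly convex with modulus one. A maximizer $v$ in the definition of $W$ satisfies $|v+\rho/(\mu\omega)|\le\frac12$. If $|w|\le\frac12-\gamma$ and $v\ne w$, this forces $|\rho|/(\mu\omega)\ge\gamma$. Hence every convex combination $\bar v$ of maximizers satisfies

$$\omega|\bar v|\le\frac\omega2+\frac{|\rho|}\mu,\qquad\text{and}\qquad\omega|\bar v-w|\le\frac{2|\rho|}{\gamma\mu}\quad\text{if }|w|\le\tfrac12-\gamma.\tag{4.5}$$

At the minimizer of $P^0$, let $\lambda\in[0,1]$ be the multiplier of the first entry of the maximum in (4.4), and let $g\triangleq\lambda/(1+\lambda)$. Because $\langle s,V\rangle=0$, the optimality conditions read, for some such $\bar v$,

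$$\sigma=g\xi V-\frac{\nu s}{2(1+\lambda)},\tag{4.6a}$$

$$(1+g\|V\|^2)\xi+\mu\big(\lambda[\rho]_+-(1-\lambda)[\rho]_-\big)=\mu\omega\bar v.\tag{4.6b}$$

Note that $\rho>0$ implies $\lambda=1$, and that $|\xi|\le|\rho|+e$. There are two cases.

If $\rho>0$ or $\lambda=0$, then (4.6b) gives $\mu\rho=\mu\omega\bar v+O(|\rho|+e)$. By (4.5), $\rho=O(e)$, and hence $\rho=\omega\bar v+O(e/\mu)$.

If $\rho\le0$ and $\lambda>0$, then the first entry of the maximum is active, so that $\sqrt\mu\,|\rho|\le\|\sigma-\xi V\|=O(|\rho|+e)$. Hence $\rho=O(\gamma^2e)$, and (4.6b) gives $\omega\bar v=O(\gamma^2e)$.

In both cases, therefore,

$$\rho=\omega\bar v+O(\gamma^2e),\qquad\|(\sigma,\xi)\|\le\tfrac12C_0e,\tag{4.7}$$

where $C_0\ge1$ depends only on $d$ and $V$. Under the hypotheses of (c), (4.5) and (4.7) give $\rho=\omega(w+O(\gamma^2))$. This excludes the second case and shows that $\rho$ has the sign of $w$. Thus, under those hypotheses, $g=\frac12\mathbf 1_{\{w>0\}}$.

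(ii) *Expansion of $P$.* Consider any $h$ with $\|h\|\le C_0e$, and put $u\triangleq z+\zeta$. Let $\ell_j(z)$ be the part of $\phi_j$ that depends on $z$, and let $\Phi_j(y)\triangleq\phi_j(x,y)+\langle\nabla_x\phi_j(x,y),h\rangle$. Then, with constants $c_j>0$,

$$\Phi_j(y)=\ell_j(u)-c_j(y-b_j)^2+O_*(e^2+e|y-b_j|).\tag{4.8}$$

As $y$ ranges over $Y_N$, the variable $t_0$ takes the values $-\mu\omega v$, with $v\in w+\mathbb Z$, that lie in a fixed interval around zero. The other $t_j$ have spacing $\eta\omega$. Moreover $t_+\ge0$, $t_-\le0$, and both take the value zero. Completing squares, we obtain $\max_{Y_N}\Phi_j=\ell_j(u)+Q_j$, where, for small $\bar e$,

$$\begin{aligned}Q_0&=2W(\rho),&Q_j&=p(\sigma^j-\xi V^j)^2+O(\eta^2e^2)\quad(1\le j\le d),\\Q_+&=p\mu[\rho]_+^2+O(\mu\eta^2e^2),&Q_-&=\mu[\rho]_-^2+O(\mu\eta^2e^2).\end{aligned}\tag{4.9}$$

Let $\Phi(y)$ be the linearization in $x$ of $\sum_jL_j^4\phi_j$, evaluated at $h$. Given $y\in Y$, let $b_j$ be a vertex nearest to $y$, and let $\delta_y\triangleq|y-b_j|$. Then $L_j^4$ is bounded away from zero. For $l\ne j$ we have $L_l=O_*(\delta_y)$ and, by (4.8), $\Phi_l(y)<0$. Since $\phi_j=O_*(e^2+\delta_y^2)$,

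$$\Phi(y)=L_j^4\Phi_j(y)+\sum_{l\ne j}L_l^4\Phi_l(y)+O_*(e^3+e\delta_y^2),$$

where the sum is nonpositive and is $O_*(\delta_y^4)$.

Put $\mathcal E\triangleq e^2+\|u\|=O_*(e)$. It follows that $\Phi(y)\le O_*(\mathcal E)-c\delta_y^2$ for some $c>0$, while $\Phi\ge-O_*(\mathcal E)$ at the grid point nearest to $b_0$. Hence the maximizers of $\Phi$ over $Y_N$ satisfy $\delta_y^2=O_*(\mathcal E)$. By (4.8), the maximizers of each $\Phi_j$ likewise satisfy $(y-b_j)^2=O_*(\mathcal E)$. At all such points, $\Phi_j=O_*(\mathcal E)$ and $L_j^4=G_j+O_*(\sqrt e)$. Consequently,

$$P(h)=\tfrac14\nu^2+\tfrac12\nu\langle s,\sigma\rangle+\tfrac12\|h\|^2+F(u)+O_*(\sqrt e)(e^2+\|u\|),\tag{4.10a}$$

$$F(u)\triangleq u^0+\max_{j\in J}G_j(\ell_j(u)+Q_j).\tag{4.10b}$$

(iii) *Elimination of $u$.* Since $\ell_0=-2u^0$, $\ell_j=-u^j$ for $1\le j\le d$, and $\ell_+=u^1+\cdots+u^d$, there is a $c>0$ such that $u^0+\max_jG_j\ell_j(u)\ge2c\|u\|$. Hence, for small $\bar e$,

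$$P(h)\ge c\|u\|-K_1e^2\quad\text{when }\|h\|\le C_0e,\qquad P(0,0,-z)\le K_1e^2.\tag{4.11}$$

Here $c$ and $K_1$ do not depend on $Z$, although $\bar e$ does. We take $Z\triangleq4K_1/c$. The minimizer of $P$ over the ball $\|h\|\le C_0e$ then satisfies $\|u\|\le\frac12Ze^2$. Similarly, the minimizers of $F$ are $O_*(e^2)$. For all such $u$ we have $\|\zeta\|^2=O_*(e^4)$.

Minimizing $F$ first over $(u^1,\ldots,u^d)$ and then over $u^0$, in each case by equalizing the affine functions involved, gives

$$\min_uF=\tfrac12Q_0+\Big(1-\frac1{2G_0}\Big)\max\Big\{\frac{Q_++Q_1+\cdots+Q_d}{G_+^{-1}+G_1^{-1}+\cdots+G_d^{-1}},\ G_-Q_-\Big\}.$$

By (4.2) and (4.9), this equals the sum of the last two terms of (4.4), up to an error $O(\eta\mu e^2)=O(\gamma^4e^2)$.

Compare the minimizer of $P$ over the ball with the point formed from the minimizer of $P^0$ and a corresponding minimizer of $F$. The latter point lies in the ball by (4.7). By (4.10a), the $(\sigma,\xi)$-component of the former minimizes $P^0$ to within $O(\gamma^4e^2)$. By strong convexity, it lies within $O(\gamma^2e)$ of the minimizer of $P^0$. In particular, the minimizer over the ball is an interior point, and hence is the search direction $h$. Also, (4.10a) at $h=0$ and (4.11) show that $\theta_N(x)=O_*(e^2)$.

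(iv) *The step size.* Let $\hat x\in\mathcal M$ and $y=b_j(\hat x)$. At $(\hat x,y)$ we have $\phi_j=0$, $\nabla_x\phi_j=\nabla\ell_j$ and $\nabla_x^2\phi_j\preceq0$, while $L_l^4$ vanishes to fourth order for $l\ne j$. By (4.2), the largest eigenvalue of $\phi_{xx}(\hat x,y)$ is therefore at most $\frac12+O(\eta)<1$.

Now let $y$ maximize $\phi(x+h,\cdot)$ over $Y_N$. As $e\to0$, the value $\psi_N(x+h)$ tends to zero uniformly. By Lemma 4.1 and compactness, the segment from $(x,y)$ to $(x+h,y)$ is uniformly close to a point $(\hat x,b_j(\hat x))$. Thus, for small $\bar e$, Taylor's formula gives

$$\psi_N(x+h)\le P(h)=\psi_N(x)+\theta_N(x),$$

so that $A_N(x)=x+h$.

The assertions now follow from (4.5)–(4.7) and (iii). For the bound on $\nu'$, use (4.6a) and the identity $\nu'=\nu+\langle s,s'-s\rangle+\frac12\|s'-s\|^2$. □

Given a schedule, define

$$w_k\triangleq w(N_k\alpha),\qquad m_k\triangleq\mathbf 1_{\{w_k>0\}}(w_k-w_{k-1}).\tag{4.12}$$

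Let $\chi_k=1$ if $w_k$ or $w_{k-1}$ is at distance less than $\gamma$ from $\frac12\mathbb Z$, and let $\chi_k=0$ otherwise. Let $\mathcal U$ be the open neighborhood of $\mathcal M$ defined by $|r|<\bar e$, $|\nu|<\bar e$ and $\|z\|<Z\bar e^2$. We write $s_k^*$ for the $s$-component of $x_k^*$.

**Lemma 4.3.** *Suppose that Assumption 2.2 holds, that $x_0\in\mathcal U$, and that $N_{k_0}\ge R/\bar e$. Then the run is bounded, its distance to $\mathcal M$ tends to zero, and*

$$s_k^*-s_{k-1}^*=\frac R{2N_k}\big[m_kV(s_{k-1}^*)+O(\gamma^2+\chi_k)\big]+\pi_k,\qquad\sum_k\|\pi_k\|<\infty.\tag{4.13}$$

**Proof.** Let $\omega_i\triangleq R/N(i)$, and define

$$\tau_0\triangleq\bar e-\omega_0,\qquad\tau_{i+1}\triangleq\tfrac78\tau_i+\omega_i-\omega_{i+1},\qquad e_i\triangleq\omega_i+\tau_i.$$

Then $\tau_i\ge0$, $\sum_i\tau_i\le8\bar e$, and $\frac78e_i\le e_{i+1}\le e_i$. By Lemma 4.2(a) and induction, (4.3) holds at step $i$ with $e=e_i$. The run is thus bounded. By Lemma 2.4, $\omega_i\to0$, and hence $e_i\to0$. Since $\frac34<\frac78$, a second induction gives

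$$|\nu_i|\le(\tfrac34)^i\bar e+O(\gamma^2e_i).\tag{4.14}$$

Call step $i$ *transient* if $e_i>2\omega_i$. Such a step has $\omega_i<\tau_i$, and it moves $s$ by $O(\tau_i)$. Its displacement, and the corresponding main term in (4.13), can therefore be included in $\pi_k$. If step $i$ belongs to stage $k$ and is not its first step, then $\varepsilon_k<T_i=O_*(e_i^2)$. By Assumption 2.2, all such steps are transient once $k$ is large.

It remains to consider a first step $i$ of a stage $k>k_0$ that is not transient. If $\chi_k=1$, the bound $s_{i+1}-s_i=O(\omega_i)$ suffices. If $\chi_k=0$, we apply Lemma 4.2(b) at steps $i-1$ and $i$. Since $0\le\omega_{i-1}-\omega_i\le\tau_i$, we obtain

$$r_{i+1}-r_i=\omega_i(w_k-w_{k-1})+O(\gamma^2\omega_i+\tau_i).$$

Lemma 4.2(c) and (4.14) now give (4.13). □

## 5. Schedules that do not ensure convergence

We must show that the coefficients $m_k$ do not cancel, however the grids are chosen. For irrational $\alpha$, checking the four sign patterns gives

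$$m_k=[w_k]_+-[w_{k-1}]_++q_k,\qquad q_k\triangleq|w_{k-1}|\,\mathbf 1_{\{w_kw_{k-1}<0\}}\ge0.\tag{5.1}$$

**Lemma 5.1.** *For every schedule and every $k\ge2$,*

$$\int_Iq_k\,d\alpha\ge\frac1{40},\qquad\int_I\chi_k\,d\alpha\le8\gamma.$$

**Proof.** The second bound holds because $\alpha\mapsto N\alpha$ preserves Lebesgue measure modulo one. For the first, we use the $L_2$ expansions

$$\mathbf 1_{\{w(t)>0\}}=\frac12+\sum_{a\ge1\text{ odd}}\frac{2\sin2\pi at}{\pi a},\qquad w(t)=\sum_{b\ge1}\frac{(-1)^{b+1}\sin2\pi bt}{\pi b}.$$

Write $N_k/N_{k-1}=b_0/a_0$ in lowest terms, so that $a_0b_0\ge2$. The solutions of $aN_k=bN_{k-1}$ are $(a,b)=j(a_0,b_0)$, and $a$ can be odd only if $j$ is odd. Therefore

$$\Big|\int_0^1\mathbf 1_{\{w_k>0\}}w_{k-1}\,d\alpha\Big|\le\sum_{j\text{ odd}}\frac1{\pi^2a_0b_0j^2}\le\frac1{16}.$$

Since $\int_0^1[w_k]_+\,d\alpha=\frac18$ for all $k$, it follows that $\int_0^1q_k\,d\alpha=\int_0^1m_k\,d\alpha\ge\frac1{16}$. Finally, $q_k\le\frac12$, and $q_k$ is almost everywhere invariant under $\alpha\mapsto1-\alpha$. Thus its integral over $I$ is at least $\frac1{32}-\frac1{200}>\frac1{40}$. □

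**Theorem 5.2.** *Suppose that Assumption 2.2 holds and that $\sum_k1/N_k=\infty$. Then there exist a polynomial $\phi:\mathbb R^6\times\mathbb R\to\mathbb R$, a circle $\mathcal M\subset\mathbb R^6$, an open set $\mathcal U\supset\mathcal M$, and an integer $\bar k$ with the following properties.*

(a) *The function $\psi$ has bounded level sets, and $\mathcal M$ is its set of minimizers.*

(b) *Every run with $x_0\in\mathcal U$ and $k_0\ge\bar k$ is bounded, and the set of accumulation points of its filtered sequence is all of $\mathcal M$.*

(c) *For every such run, $\limsup_{k\to\infty}\Lambda_k^{-1}\sum_{k_0<l\le k}\|x_l^*-x_{l-1}^*\|>0$.*

**Proof.** We use (4.1a) with $d=2$ and $V(s)=(-s^2,s^1)$, and take $\bar k$ such that $N_{\bar k}\ge R/\bar e$. Part (a) is Lemma 4.1. It remains to choose $\gamma$ and $\alpha$.

By Lemma 4.3, $\|s_k^*\|\to1$ and $s_k^*-s_{k-1}^*\to0$. We can therefore choose polar angles $\vartheta_k$ of $s_k^*$ such that

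$$\vartheta_k-\vartheta_{k-1}=\langle s_k^*-s_{k-1}^*,V(s_{k-1}^*)\rangle+o(\|s_k^*-s_{k-1}^*\|).$$

Because $1/N_l$ is decreasing, the partial sums of $([w_l]_+-[w_{l-1}]_+)/N_l$ are bounded. Since $\Lambda_k\to\infty$, (4.13) and (5.1) give, for irrational $\alpha$,

$$\frac{\vartheta_k}{\Lambda_k}\ge\frac R2X_k(\alpha)-o(1),\qquad X_k(\alpha)\triangleq\frac1{\Lambda_k}\sum_{l=2}^k\frac{q_l-C(\gamma^2+\chi_l)}{N_l},\tag{5.2}$$

where $C$ is independent of $\alpha$, $\gamma$ and the run.

Fix $\gamma$ small enough for Section 4 and such that $C(\gamma^2+8\gamma)\le\frac1{80}$. The functions $X_k$ are uniformly bounded. Lemma 5.1 and Fatou's lemma therefore yield

$$\int_I\limsup_kX_k\,d\alpha\ge\limsup_k\int_IX_k\,d\alpha\ge\frac1{80}.$$

Choose an irrational $\alpha\in I$ with $\limsup_kX_k(\alpha)>0$. This choice depends only on the schedule.

By (5.2), every run in question has $\limsup\vartheta_k/\Lambda_k>0$, which proves (c). Moreover, the angles $\vartheta_k$ are unbounded above and their increments tend to zero. Hence they accumulate at every value modulo $2\pi$, which proves (b). □

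Part (c) shows that the length bound in Theorem 3.1 has the best possible order. Combining the two theorems, we obtain our characterization.

**Corollary 5.3.** *Suppose that Assumption 2.2 holds. The following statements about Master Algorithm 2.1, with arbitrary data $k_0$ and $x_0$, are equivalent.*

(i) $\sum_k1/N_k<\infty$.

(ii) *For every $n$ and every real analytic $\phi$, every bounded run has finite length.*

(iii) *For every polynomial $\phi$ with $n=6$, the filtered sequence of every bounded run converges.* □

For the schedule of [10], the motion along the set of minimizers can be prescribed almost at will. We compare it with a flow over windows of fixed length, as is done in stochastic approximation [3].

**Theorem 5.4.** *Suppose that $N_k=k$ and that Assumption 2.2 holds. Let $V$ be a polynomial vector field on $\mathbb R^d$, $d\ge2$, with $\langle s,V(s)\rangle\equiv0$, let $\Theta_t$ be its flow, and let $\delta>0$. Then there exist a polynomial $\phi$ of the form (4.1a), with $n=2d+2$, and a constant $a>0$ such that every run with $x_0\in\mathcal U$ and $k_0$ sufficiently large approaches the set of minimizers $\mathcal M$ and satisfies*

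$$\limsup_{k\to\infty}\ \max_{l:\ 0\le a\log(l/k)\le1}\big\|s_l^*-\Theta_{a\log(l/k)}(s_k^*)\big\|\le\delta.\tag{5.3}$$

**Proof.** Take $\alpha=\sqrt2-1$ and $a\triangleq\alpha R/4$. The sequence $w_k$ is uniformly distributed in $[-\frac12,\frac12)$, see [9]. We have $w_kw_{k-1}<0$ exactly when $w_{k-1}\in(-\alpha,0)\cup(\frac12-\alpha,\frac12)$. By (5.1), the Cesàro means of $m_k$ converge to

$$\int_{-\alpha}^0|t|\,dt+\int_{1/2-\alpha}^{1/2}t\,dt=\frac\alpha2.$$

The Cesàro means of $\chi_k$ converge to a number not exceeding $8\gamma$.

Consider a window $k<j\le l$ as in (5.3). By (4.13), the total variation of $s_j^*$ on the window is bounded independently of $k$. Hence the weights $V(s_{j-1}^*)/j$ have maximum norm and total variation $O_*(1/k)$. The partial sums of $m_j-\alpha/2$ on the window are $o(k)$. Summation by parts gives

$$\sum_{k<j\le l}\Big(m_j-\frac\alpha2\Big)\frac{V(s_{j-1}^*)}j=o(1).$$

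In the same way, $R\sum_{k<j\le l}(\gamma^2+\chi_j)/j\le O(\gamma)+o(1)$, because $R\sum_{k<j\le l}1/j\le4/\alpha$. Thus (4.13) yields, uniformly in $l$,

$$s_l^*-s_k^*=\sum_{k<j\le l}\frac aj\,V(s_{j-1}^*)+O(\gamma)+o(1).$$

The points $\Theta_{a\log(l/k)}(s_k^*)$ satisfy the same relation with error $o(1)$. The steps $a/j$ sum to at most one, and $V$ is Lipschitz on the ball of radius two. By the discrete Gronwall inequality, the left-hand side of (5.3) is $O(\gamma)$. It remains to take $\gamma$ small. □

## 6. Conclusion

We have shown that, for the filter algorithm with Pshenichnyi–Pironneau–Polak inner iterations and tolerances satisfying $N_k^2\varepsilon_k\to\infty$, the accumulation point theorem of [10] can be strengthened to convergence of bounded runs on all analytic minimax problems exactly when $\sum_k1/N_k<\infty$. Under slower refinement, discretization errors with a finite sum can move the iterates an infinite distance, even for polynomial data. Under the original schedule, this motion can approximate any polynomial flow on a sphere.

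Our examples have nonisolated minimizers, and their analysis uses the particular search direction defined by (2.2b). We have not determined the corresponding condition for other inner algorithms, or for tolerances between the orders $N_k^{-4}$ and $N_k^{-2}$.
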